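\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo,mdframed}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{itemsep=0pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{infdefinition}{Informal Definition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
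\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\eps}{\varepsilon}

\title{Language Generation beyond Vanishing Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In language generation in the limit, an algorithm reads examples from an unknown language and must eventually produce only new strings of that language. Mehrotra, Velegkas, Yu, and Zhou proved that every countable collection of languages can be generated under arbitrary omissions and infinitely many noisy examples, provided the fraction of noisy examples tends to zero. They also showed that no fixed positive fraction can be allowed. Most restrictions on noise are not bounds on this fraction, so we ask:
\begin{center}
\emph{Exactly which patterns of noise leave every countable collection generable?}
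\end{center}
Call $\varphi\colon 2^{\N}\to[0,1]$ a \emph{rate} if it is monotone, subadditive, zero on finite sets, one on $\N$, and a limit superior of statistics of finite prefixes. Upper density is one example.
\begin{itemize}
\item \textbf{Generation:} Every countable collection is generable whenever some rate vanishes on the permitted sets of noisy positions. This covers models in which the noisy fraction tends to \emph{one}. The converse holds for a broad class of noise models that includes finite, vanishing, and constant noise, even if the generator may randomize and hallucinate with vanishing frequency. It holds for all noise models if the convergence time may depend only on the target and the noisy positions. Without either proviso it is false.
\item \textbf{Dense generation:} Whenever generation is possible, we determine the optimal element-based lower and upper density of deterministic generators for every target.
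\item \textbf{Bounded adversaries:} With vanishing noise and an $M$-bounded adversary, the threshold for element-based lower density is $1/M^2$ for $M\le2$ and $1/(2M)$ for $M\ge2$. It can be approached with membership queries alone and without knowing $M$.
\end{itemize}
\end{abstract}

\section{Introduction}

Kleinberg and Mullainathan \cite{KM24} proposed a variant of Gold's model of language learning \cite{Gol67} in which the learner has to extend a language and need not name it. An adversary picks a target $K$ from a known countable collection $\cL$ and lists its elements. After each example, the generator outputs a string that has not appeared yet. It succeeds if all but finitely many outputs lie in $K$. They proved that every countable collection admits a successful generator.

\paragraph{Contaminated Examples.}
This theorem survives finitely many incorrect examples \cite{RR25}, and it survives arbitrary omissions \cite{BPZ26}. The strongest result of this kind that we know of is the main theorem of Mehrotra, Velegkas, Yu, and Zhou \cite{MVYZ25}: every countable collection is generable under arbitrary omissions together with noise whose fraction tends to zero. If the fraction is only bounded by a constant $c>0$, some finite collections are not generable.

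This settles the problem among bounds on the noisy fraction, but leaves other models undecided. Suppose that the data is occasionally corrupted by a burst far longer than everything seen before it. Or suppose that, for every $g$, a run of $g$ clean examples recurs at bounded intervals. Neither model has vanishing noise, and neither allows every pattern of $c$-noise.

\begin{mdframed}
\textbf{Question 1.} For which restrictions on the noisy positions is every countable collection generable?
\end{mdframed}

\paragraph{Density of the Output.}
Kleinberg and Wei \cite{KW25} measure the breadth of a generator by the density in $K$ of the set of all its outputs. Under infinite noise, \cite{MVYZ25} characterize a set-based variant of this notion and leave the element-based notion open. They also introduce $M$-bounded adversaries, whose $n$-th example, if correct, must eventually be among the first $Mn$ elements of $K$. They place the best element-based density against such adversaries between $1/(2M)$ and $1/M$, and ask for the tight value.

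\begin{mdframed}
\textbf{Question 2.} What is the best element-based density under infinite contamination, against arbitrary adversaries and against bounded ones?
\end{mdframed}

\paragraph{Roadmap.}
Section~\ref{sec:results} states our answers and Section~\ref{sec:overview} explains the proofs. Question~1 is treated in Section~\ref{sec:generation}, and Question~2 in Sections~\ref{sec:density} and~\ref{sec:bounded}.

\subsection{Informal Results}\label{sec:results}

\subsubsection{Definitions}
A \emph{noise model} is a family $\cN$ of subsets of $\N$. The adversary may present any sequence of distinct strings whose set of noisy positions belongs to $\cN$. In particular, omissions are unrestricted. The generator knows $\cN$ but is not told which positions are noisy.

\begin{infdefinition}[Rate; see Definition~\ref{def:rate}]
A rate is a monotone, subadditive set function of the form $\varphi(A)=\limsup_n r_n(A\cap\{1,\dots,n\})$ that is $0$ on finite sets and $1$ on $\N$.
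\end{infdefinition}

Our converse concerns \emph{regular} noise models (Definition~\ref{def:regular}). These include finite noise, $o(1)$-noise, $c$-noise, bounds on weighted upper densities, and conditions on sliding windows such as the one above.

\subsubsection{Our Results}

\begin{inftheorem}[Tolerable Noise; see Theorem~\ref{thm:main}]
The following hold.
\begin{enumerate}
\item If some rate vanishes on $\cN$, then every countable collection is generable under $\cN$. The convergence time is bounded in terms of the target and the set of noisy positions.
\item For every noise model, the conclusion of part 1 implies that some rate vanishes on $\cN$.
\item If $\cN$ is regular and no rate vanishes on it, then a fixed collection of regular languages is not generable under $\cN$. This holds even for randomized generators that may err in a vanishing fraction of rounds.
\end{enumerate}
\end{inftheorem}

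Taking $\varphi$ to be upper density recovers the theorem of \cite{MVYZ25}. Logarithmic density gives a strictly larger model, which admits long bursts at unknown times. Other rates admit noise whose fraction tends to one (Example~\ref{ex:rates}). In contrast, recurring clean runs are not tolerable, although every \emph{finite} collection is generable under them (Proposition~\ref{prop:runs}). Regularity cannot be dropped from part 3 (Proposition~\ref{prop:irregular}).

\begin{inftheorem}[Optimal Density; see Theorem~\ref{thm:density}]
Suppose that $\cL$ is generable under $\cN$. The best element-based lower density that a deterministic generator can guarantee for $K$ is half the infimum of the lower densities in $K$ of the infinite sets $K\cap L_{i_1}\cap\dots\cap L_{i_k}$. The same holds for upper density. One generator attains all these values simultaneously.
\end{inftheorem}

\begin{inftheorem}[Bounded Adversaries; see Theorem~\ref{thm:bounded}]
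Under $o(1)$-noise and an $M$-bounded adversary, every countable collection is generable with element-based lower density $\frac{1-\eps}{M\min\{M,2\}}$ and upper density $\frac{1-\eps}{M}$. The generator uses only membership queries and does not know $M$. Up to the factor $1-\eps$, no deterministic generator improves either bound.
\end{inftheorem}

The generator of \cite{MVYZ25} guarantees $\frac{1-\eps}{2M}$, and it needs both $M$ and oracles for densities.

\subsection{Technical Overview}\label{sec:overview}

\paragraph{From a Rate to a Generator.}
We use the priority method of \cite{MVYZ25}, in which the $i$-th language receives a noise allowance of $2^{-i-1}$. Subadditivity takes the place of their counting argument, and K\"onig's lemma bounds the convergence time. This is the easier direction.

\paragraph{From a Generator to a Rate.}
A generator sees the noise of all languages at once, and may judge each language in light of the others. A rate has to judge one noise set in isolation. To pass from one to the other, we simulate an adversary that gradually commits each language to more noise constraints, and forces a mistake whenever the commitments allow one. A language with a legal list of commitments eventually admits no further mistake. By compactness, finitely many of its commitments already ensure this, \emph{whatever the other languages commit to}. This gives a separate test for each language, and sets that pass different tests cannot cover $\N$. The rate of a set is then the cheapest way of covering it with sets that pass many tests.

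\paragraph{The Transition at $M=2$.}
Our generator outputs the least unused element of a dense intersection. In $n$ rounds the two players use at most $2n$ elements, which explains the bound $1/(2M)$. But whenever a bounded adversary takes an unused element, all recent outputs lie below that element. Hence only about $Mn$ elements are used, which is better when $M<2$. For the matching impossibility result we use a language that alternates long intervals with long gaps. The adversary gains a factor $\min\{M,2\}$ in an interval and a factor $M$ in the next gap.

\subsection{Open Problems}
We do not characterize generation in the limit under irregular noise models when the convergence time is unrestricted. Our impossibility results for density concern deterministic generators, and randomization may help against oblivious adversaries. We also leave open whether the factor $1-\eps$ in Theorem~\ref{thm:bounded} can be removed.

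\section{Related Work}

\paragraph{Generation with Noise.}
The closest work is \cite{MVYZ25}, whose model, priority method, and bounded adversaries we adopt. The same authors later combined this noise tolerance with differential privacy \cite{MVYZ26}. Finite noise is studied in \cite{RR25,BPZ26,LZ26}, including for uncountable collections. Our requirement on the convergence time adapts non-uniform generation \cite{LRT25,CP25} and its noise-dependent version \cite{RR25}. For identification, Jain \cite{Jai94} measured infinitely many inaccuracies by their density.

\paragraph{Density, Hallucinations, and Order.}
Without noise, the optimal element-based lower density is $1/2$. This is due to Kleinberg and Wei \cite{KW26}, who also treat partial enumerations; see \cite{CLSWZ26} for simpler and randomized algorithms. Infinitely many hallucinations are allowed in \cite{GMDT26,PWZ26a}. In particular, \cite{PWZ26a} show that a vanishing hallucination frequency helps for some uncountable collections. By Lemma~\ref{lem:selector}, it makes no additional countable collection generable, under any noise model. Non-adversarial orders of presentation are studied in \cite{PWZ26b}.

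\paragraph{Ideals and Submeasures.}
Describing families of small sets by submeasures is classical \cite{Maz91,Sol99}. The separation of an ideal from its dual filter by an $F_\sigma$ set, studied in \cite{LR09,DS09}, corresponds to generating two complementary languages. Our separating sequences (Definition~\ref{def:separating}) are an analogue for infinitely many sets. Our simulation builds on the locking sequences of Blum and Blum \cite{BB75}.

\section{Preliminaries and Model}

\subsection{Notation}
Let $[n]=\{1,\dots,n\}$. A \emph{language} is an infinite subset of a countable universe $U$. Collections $\cL=\{L_1,L_2,\dots\}$ are countable, and finite ones are listed with repetitions. We write $\Cl(\cF)=\bigcap_{L\in\cF}L$. A \emph{stream} $x=(x_1,x_2,\dots)$ is a sequence of distinct elements of $U$, and a \emph{history} is a finite prefix of a stream. The \emph{noise set} of $x$ for $L$ is $E(x,L)=\{t:x_t\notin L\}$.

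The space $2^{\N}$ carries the compact product topology. A family of sets is $F_\sigma$ if it is a countable union of closed families.

\subsection{Generation under a Noise Model}
In round $n$, a generator reads $x_n$ and outputs $w_n\notin S_n\cup W_{n-1}$, where $S_n=\{x_1,\dots,x_n\}$ and $W_n=\{w_1,\dots,w_n\}$. We call elements outside $S_n\cup W_{n-1}$ \emph{unused}, and put $W=\bigcup_nW_n$. The adversary may present a string that was output earlier. Unless stated otherwise, generators are arbitrary deterministic functions of the history.

A \emph{noise model} is a family $\cN\subseteq2^{\N}$ that contains all finite sets and is closed under subsets. A stream $x$ is \emph{valid} for $K$ if $E(x,K)\in\cN$. The \emph{$o(1)$-noise} model consists of the sets $A$ with $|A\cap[n]|=o(n)$. The \emph{$c$-noise} model, for $c\in(0,1)$, consists of those with $|A\cap[n]|\le cn$ for all large $n$.

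\begin{definition}[Notions of Generation]
Under $\cN$, a collection $\cL$ is
\begin{itemize}
\item \emph{generable in the limit} if some generator, for every $K\in\cL$ and every stream valid for $K$, has $w_n\in K$ for all $n$ beyond some $n^\star$;
\item \emph{non-uniformly generable} if, in addition, $n^\star$ can be chosen to depend only on $K$ and $E(x,K)$;
\item \emph{weakly generable} if some randomized generator satisfies $\frac1n\sum_{t\le n}\Pr[w_t\notin K]\to0$ for every $K\in\cL$ and every fixed stream valid for $K$.
\end{itemize}
\end{definition}

\subsection{Rates}

\begin{definition}[Rate]\label{def:rate}
A \emph{rate} is a function $\varphi\colon2^{\N}\to[0,1]$ such that
\begin{enumerate}[(i)]
\item $\varphi(\N)=1$, and $\varphi(F)=0$ for finite $F$;
\item $\varphi(A)\le\varphi(A\cup B)\le\varphi(A)+\varphi(B)$ for all $A,B$;
\item $\varphi(A)=\limsup_nr_n(A\cap[n])$ for some functions $r_n\colon2^{[n]}\to[0,1]$.
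\end{enumerate}
\end{definition}

By (i) and (ii), finite changes to a set do not affect its rate. To verify (iii) we use a classical criterion (see \cite{EFK22}), whose proof we include.

\begin{fact}\label{fact:limsup}
If $f\colon2^{\N}\to[0,1]$ and $\{f<c\}$ is $F_\sigma$ for every $c$, then $f$ has the form in (iii).
\end{fact}
\begin{proof}
Decompose $\{f<c\}$ into closed families for each rational $c\in(0,1]$. This gives closed families $\cC_m$ and numbers $c_m\in(0,1]$ with $f(A)=\inf\{c_m:A\in\cC_m\}$, where we take $\cC_1=2^{\N}$ and $c_1=1$. Call $m$ \emph{alive} at time $n\ge0$ if some member of $\cC_m$ agrees with $A$ on $[n]$. Each index dies at most once, and $m$ lives forever if and only if $A\in\cC_m$. Let $d_n$ be the minimum of $n+1$ and the indices that die at time $n$. Put
\[
r_n(A\cap[n])=\min\{c_m:m<d_n\text{ and $m$ is alive at time }n\}.
\]
Since $d_n\to\infty$, we have $\limsup r_n\le f(A)$. Conversely, fix $n_0\geq 1$. If every index alive at time $n_0$ lives forever, then $r_{n_0}\ge f(A)$. Otherwise, let $m$ be the least such index that dies later, say at time $n$. Then $d_n\le m$, and all living indices below $m$ live forever. Hence $r_n\ge f(A)$.
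\end{proof}

\subsection{Regular Noise Models}
A \emph{rule} is a nonempty family $\cR$ of finite subsets of $\N$ that is closed under subsets. A set $A$ \emph{obeys} $\cR$ if all its finite subsets are in $\cR$. It \emph{eventually obeys} $\cR$ if some tail $A\setminus[n]$ obeys $\cR$. The rule is \emph{forgiving} if, whenever $F\in\cR$ and $A$ eventually obeys $\cR$, the set $F\cup(A\setminus[n])$ obeys $\cR$ for all large $n$. In words, a long clean stretch makes up for earlier legal noise.

\begin{definition}[Regular Noise Model]\label{def:regular}
A noise model $\cN$ is \emph{rule-based} if there are forgiving rules $\cR_1,\cR_2,\dots$ such that, with $Q(A)=\{q:A\text{ eventually obeys }\cR_q\}$,
\[
A\in\cN\ \text{ and }\ Q(B)\supseteq Q(A)\quad\Longrightarrow\quad B\in\cN.
\]
It is \emph{regular} if it is rule-based or $F_\sigma$.
\end{definition}

\begin{example}\label{ex:regular}
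Finite noise and $c$-noise are $F_\sigma$. Here are two kinds of forgiving rules.

\emph{Weighted densities.} Fix positive weights with sum $v(\N)=\infty$, and $c>0$. Consider the rule ``$v(F\cap[n])\le c\,v([n])$ for all $n$.'' Suppose $F$ and a tail $A'$ of $A$ obey it. If $v(A')=\infty$, take $n\ge\max F$ with $v(A'\cap[n])\ge v(F)$. Otherwise, take $n\ge\max F$ with $c\,v([n])\ge v(F\cup A')$. In both cases $F\cup(A'\setminus[n])$ obeys the rule. A set has weighted upper density at most $c_0\ge0$ exactly when it eventually obeys the rules with $c=c_0+1/q$ for all $q\in\N$. In particular, $o(1)$-noise is rule-based.

\emph{Windows.} Forbid a list of nonempty finite sets, such that each position belongs to only finitely many of them. The rule ``contain no forbidden set'' is forgiving, since for large $n$ no forbidden set meets both $F$ and $\N\setminus[n]$.
\end{example}

\subsection{Density of Generators}
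For densities we identify $U$ with $\N$. If $L=\{\ell_1<\ell_2<\cdots\}$, the \emph{rank} $\sigma(u,L)$ is $j$ when $u=\ell_j$, and $0$ when $u\notin L$. The densities $\mu_\low(C,L)$ and $\mu_\up(C,L)$ are the limit inferior and superior of $|C\cap\{\ell_1,\dots,\ell_N\}|/N$. The \emph{element-based} densities of a generator are $\mu_\low(W,K)$ and $\mu_\up(W,K)$.

\begin{fact}\label{fact:ranks}
\begin{enumerate}[(a)]
\item If $C=\{c_1<c_2<\cdots\}\subseteq L$, then $\mu_\low(C,L)$ and $\mu_\up(C,L)$ are the limit inferior and superior of $2n/\sigma(c_{2n},L)$.
\item If $w_n\in K$ for all large $n$, then $\mu_\low(W,K)\ge\liminf_nn/\sigma(w_n,K)$.
\end{enumerate}
\end{fact}
\begin{proof}
For (a), if $\sigma(c_{2n},L)\le N<\sigma(c_{2n+2},L)$, the $N$-th ratio lies between $2n/\sigma(c_{2n+2},L)$ and $(2n+1)/\sigma(c_{2n},L)$. For (b), if $\sigma(w_n,K)\le n/\alpha$ for all large $n$, then the first $N$ elements of $K$ include $\alpha N-O(1)$ outputs.
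\end{proof}

\section{Algorithmic Templates}

\subsection{Intersections Ordered by Priority}\label{sec:priority}
We recall the method of \cite[Section~4.1]{MVYZ25}. Each index $i$ has a \emph{test}, which passes or fails in each round as a function of the history. The index is \emph{persistent} on a stream if its test fails finitely often. Its priority in round $n$ is
\[
P_i^{(n)}=i+\max\big(\{0\}\cup\{t\le n:\text{test $i$ fails in round }t\}\big).
\]
The \emph{priority order} sorts $[n]$ by increasing $P_i^{(n)}$, breaking ties by index. Let $\cF_n$ consist of the languages in the longest prefix of this order that has an infinite intersection.

\begin{lemma}[\cite{MVYZ25}]\label{lem:priority}
Every persistent index $i$ belongs to a finite set $J$ of persistent indices that is a prefix of the priority order in all large rounds. Hence, if every finite set of persistent languages has an infinite intersection, then $L_i\in\cF_n$ for all large $n$.
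\end{lemma}
\begin{proof}
Priorities are nondecreasing in $n$. Let $p=\lim_nP_i^{(n)}$ and $J=\{j:\lim_nP_j^{(n)}\le p\}\subseteq[p]$. Indices above $p$ always have priority above $p$, and the finitely many indices in $[p]\setminus J$ eventually do.
\end{proof}

\subsection{Removing Randomness and Hallucinations}
A \emph{selector} maps each history to a nonempty finite $\cF_n\subseteq\cL$ with $\Cl(\cF_n)$ infinite, so that $K\in\cF_n$ for all large $n$ whenever the stream is valid for $K\in\cL$.

\begin{lemma}\label{lem:selector}
Under any noise model, the following are equivalent for a countable collection: it is weakly generable; it has a selector; it is generable in the limit.
\end{lemma}
\begin{proof}
Given a selector, output any unused element of $\Cl(\cF_n)$. This generates in the limit, and hence weakly. Now take a weak generator. Let test $i$ pass in round $n$ if $\frac1n\sum_{t\le n}\Pr[w_t\notin L_i]\le2^{-i-1}$; this depends only on the history. The target is persistent. If $J$ is a finite set of persistent indices, then for large $n$ the expected number of $t\le n$ with $w_t\in\bigcap_{i\in J}L_i$ is at least $n/2$. Outputs are distinct, so this intersection is infinite. Lemma~\ref{lem:priority} gives a selector.
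\end{proof}

\section{Generation in the Limit under General Noise Models}\label{sec:generation}

\subsection{Characterization of Tolerable Noise}
Our impossibility results use one collection of regular languages over $U=\{0,1\}^*$. Let $Z_i$ be the set of strings whose $i$-th letter is absent or $0$. Put
\[
D_k=U\setminus(Z_1\cap\dots\cap Z_k),\qquad\cL_0=\{Z_i:i\ge1\}\cup\{D_k:k\ge1\}.
\]

\begin{theorem}[Main Theorem]\label{thm:main}
For a noise model $\cN$, consider the following statements.
\begin{enumerate}[(a)]
\item There is a rate $\varphi$ with $\varphi(A)=0$ for all $A\in\cN$.
\item Every countable collection is non-uniformly generable under $\cN$.
\item Every countable collection is generable in the limit under $\cN$.
\item The collection $\cL_0$ is weakly generable under $\cN$.
\end{enumerate}
For every $\cN$, we have (a)$\iff$(b)$\implies$(c)$\implies$(d). If $\cN$ is regular, all four are equivalent.
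\end{theorem}

\begin{example}\label{ex:rates}
\emph{Bursts.} Upper logarithmic density is the rate given by $r_n(F)=\sum_{t\in F}t^{-1}/\sum_{t\le n}t^{-1}$. By partial summation, it vanishes on $o(1)$-noise. It also vanishes on $\bigcup_j[n_j,jn_j]$ for every sequence with $n_1\ge2$ and $n_{j+1}\ge n_j^2$. Indeed, the first $j$ bursts have weight $O(j\log j)$, while $\log_2 n_j\ge2^{j-1}$. At the end of the $j$-th burst, the noisy fraction is at least $1-1/j$.

\emph{Noisy fraction tending to one.} We use a set system familiar from pathological submeasures (cf.\ \cite{Maz91}). Split $\N$ into consecutive blocks $B_1,B_2,\dots$, and identify $B_b$ with the $m_b$-element subsets of $[m_b^2]$. Let $m_b\ge2$ tend to infinity so slowly that $|B_b|=o(b)$. For $a\in[m_b^2]$, let $B_b^a$ be the set of positions in $B_b$ that do not contain $a$. It has a $1-1/m_b$ fraction of the block. Let $\mathrm{cov}_b(A)$ be the least number of sets $B_b^a$ that cover $A\cap B_b$. Then $\mathrm{cov}_b(\N)=m_b+1$, so $\varphi(A)=\limsup_b\mathrm{cov}_b(A)/(m_b+1)$ is a rate. Thus the adversary may secretly choose $a_b$ in every block and corrupt all of $\bigcup_bB_b^{a_b}$, a set of density one. Weighted densities cannot account for this example: for any fixed weights, some $B_b^a$ carries at least a $1-1/m_b$ fraction of the weight of $B_b$, by averaging over $a$.
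\end{example}

The implications (b)$\implies$(c)$\implies$(d) are immediate. We prove the others in turn.

\subsubsection*{Necessity of a Vanishing Rate}

\begin{definition}[Separating Sequence]\label{def:separating}
A sequence of $F_\sigma$ families $\cS_1,\cS_2,\ldots\supseteq\cN$ is \emph{separating} if $A_1\cup\dots\cup A_k\ne\N$ for all $k$ and all $A_1\in\cS_1,\dots,A_k\in\cS_k$.
\end{definition}

\begin{lemma}\label{lem:cover}
If $\cN$ has a separating sequence, then some rate vanishes on $\cN$.
\end{lemma}
\begin{proof}
For $k\ge1$, let $\cT_k=\bigcap_{2^k\le i<2^{k+1}}\cS_i$. This is an $F_\sigma$ family containing $\cN$. Define
\[
\varphi(A)=\inf\Big(\{1\}\cup\Big\{\sum_{j=1}^s2^{-k_j}:A\subseteq A_1\cup\dots\cup A_s,\ A_j\in\cT_{k_j}\Big\}\Big).
\]
This function is monotone and subadditive. It vanishes on $\cN$, and so on finite sets.

A cover of cost below $1$ uses fewer than $2^k$ sets from each $\cT_k$. Its sets can therefore be assigned to distinct families $\cS_i$ that contain them. Assign $\emptyset$ to the unused indices. Since the sequence is separating, the sets do not cover $\N$. Hence $\varphi(\N)=1$.

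For $c\le1$, the family $\{\varphi<c\}$ is the union, over finite tuples with $\sum_j2^{-k_j}<c$, of the images of $2^{\N}\times\prod_j\cT_{k_j}$ under $(B,A_1,\dots,A_s)\mapsto B\cap\bigcup_jA_j$. These are continuous images of $\sigma$-compact sets, so $\{\varphi<c\}$ is $F_\sigma$. Fact~\ref{fact:limsup} completes the proof.
\end{proof}

Given $A_1,\dots,A_k\subseteq\N$, we say that $x_t$ \emph{encodes} these sets if it has $1$s exactly in the places $\{i\le k:t\in A_i\}$. A fresh such string always exists, since we can append zeros. For $i\le k$, it lies outside $Z_i$ exactly when $t\in A_i$. If the sets cover $\N$, it lies in $D_k$.

\begin{lemma}\label{lem:easy}
The model $\cN$ has a separating sequence if $\cL_0$ is non-uniformly generable under $\cN$. The same holds if $\cN$ is $F_\sigma$ and $\cL_0$ is generable in the limit under $\cN$.
\end{lemma}
\begin{proof}
Let $\G$ be the generator. In the first case, let $\cS_{i,T}$ consist of all $A\subseteq\N$ such that, on every stream with $E(x,Z_i)=A$, all outputs from round $T$ on lie in $Z_i$. If $A\notin\cS_{i,T}$, some history of length $n$ witnesses this. Both $Z_i$ and its complement are infinite, so this history extends to a stream with any noise set that agrees with $A$ on $[n]$. Thus $\cS_{i,T}$ is closed. Put $\cS_i=\bigcup_T\cS_{i,T}$, which contains $\cN$. In the second case, put $\cS_i=\cN$.

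Suppose that sets $A_i\in\cS_i$, $i\le k$, cover $\N$. Take a stream that encodes them in every round. In both cases, the outputs of $\G$ eventually lie in $Z_1\cap\dots\cap Z_k$. But the stream has no noise for $D_k$, so they eventually lie in $D_k$. This is a contradiction.
\end{proof}

The next lemma is the main step. It assumes nothing about the convergence time.

\begin{lemma}\label{lem:simulation}
If $\cN$ is rule-based and $\cL_0$ is generable in the limit under $\cN$, then $\cN$ has a separating sequence.
\end{lemma}
\begin{proof}
Let $\G$ be the generator, and let $\cR_q$ and $Q(\cdot)$ be as in Definition~\ref{def:regular}. Fix an enumeration of all histories.

\medskip\noindent\textbf{1. The Simulation.}
For each $\mathbf Q=(Q_1,Q_2,\dots)\in(2^{\N})^{\N}$ we build a stream in stages, starting from the empty history and accumulating constraints. An extension of the current history is \emph{admissible} if it satisfies all constraints imposed so far. Stage $s\ge1$ has three steps.
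\begin{enumerate}
\item Let $T$ be the current length. For each pair $(i,q)$ with $\max\{i,q\}=s$ and $q\in Q_i$, impose the constraint that $\{t>T:x_t\notin Z_i\}$ obeys $\cR_q$.
\item For $i=1,\dots,s$ in turn, look for an admissible proper finite extension in whose last round $\G$ outputs a string outside $Z_i$. If one exists, move to the first one. Otherwise, declare $i$ \emph{locked}.
\item Append the shortest all-zero string not yet presented.
\end{enumerate}
New constraints concern only future rounds, and all-zero strings lie in every $Z_i$. Thus the history always satisfies the constraints, and so does the limiting stream. Constraints are never removed. Hence, once $i$ is locked, $\G$ outputs only elements of $Z_i$ along every later admissible extension. Finally, the first $s$ stages depend only on the sets $Q_i\cap[s]$ with $i\le s$.

\medskip\noindent\textbf{2. Finitely Many Rules Force a Lock.}
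Fix $i$ and $A\in\cN$. Suppose $Q_i=Q(A)$, with the other coordinates of $\mathbf Q$ arbitrary. The limiting stream $x$ satisfies $Q(E(x,Z_i))\supseteq Q(A)$, so it is valid for $Z_i$. If $i$ were never locked, $\G$ would output a string outside $Z_i$ in every stage $s\ge i$. Hence $i$ is locked at some stage.

The sets $\{\mathbf Q:i\text{ is locked by stage }s\}$ are open and increase with $s$. They cover the compact set $\{\mathbf Q:Q_i=Q(A)\}$, so one of them, with $s=s(i,A)$, contains it. Put $P(i,A)=Q(A)\cap[s(i,A)]$. The first $s(i,A)$ stages cannot distinguish $Q_i=P(i,A)$ from $Q_i=Q(A)$. Therefore
\begin{equation}\label{eq:lock}
\text{$i$ is eventually locked for every $\mathbf Q$ with $Q_i=P(i,A)$.}
\end{equation}
Define
\[
\cS_i=\{B\subseteq\N:Q(B)\supseteq P(i,A)\text{ for some }A\in\cN\}.
\]
This family contains $\cN$. Eventually obeying a rule is an $F_\sigma$ condition, and there are only countably many finite sets $P(i,A)$. Hence $\cS_i$ is $F_\sigma$.

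\medskip\noindent\textbf{3. The Sequence Is Separating.}
Suppose that sets $B_i\in\cS_i$, $i\le k$, cover $\N$. Choose $A_i\in\cN$ with $P(i,A_i)\subseteq Q(B_i)$. Run the simulation with $Q_i=P(i,A_i)$ for $i\le k$ and $Q_i=\emptyset$ for $i>k$. This run has finitely many constraints in total. By \eqref{eq:lock}, we can stop at a history $h$ where all of them have been imposed and $1,\dots,k$ are locked.

For a constraint $(i,q)$, let $F_{i,q}\in\cR_q$ be the set of noisy positions for $Z_i$ in $h$ since the constraint was imposed. The set $B_i$ eventually obeys the forgiving rule $\cR_q$. So there is $n\ge|h|$ such that $F_{i,q}\cup(B_i\setminus[n])$ obeys $\cR_q$ for every constraint $(i,q)$. Extend $h$ by fresh all-zero strings up to round $n$, and encode $B_1,\dots,B_k$ in every later round.

This stream is admissible, so all outputs after $h$ lie in $Z_1\cap\dots\cap Z_k$. But it has finite noise for $D_k$, so the outputs eventually lie in $D_k$. This is a contradiction.
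\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Necessity)]
Lemmas~\ref{lem:easy} and~\ref{lem:cover} give (b)$\implies$(a). If (d) holds, then $\cL_0$ is generable in the limit by Lemma~\ref{lem:selector}. For regular $\cN$, Lemma~\ref{lem:easy} or Lemma~\ref{lem:simulation} provides a separating sequence, and Lemma~\ref{lem:cover} gives (a).
\end{proof}

\subsubsection*{Sufficiency of a Vanishing Rate}

\paragraph{Algorithm.}
Use Section~\ref{sec:priority}, where test $i$ passes in round $n$ if $r_n(E(x,L_i)\cap[n])\le2^{-i-1}$. Output any unused element of $\Cl(\cF_n)$.

\begin{proof}[Proof of Theorem~\ref{thm:main} (Sufficiency)]
Fix $K=L_{i^\star}$ and $A\in\cN$. Since $r_n(A\cap[n])\to0$, there is $p=p(i^\star,A)$ that bounds the priority of $i^\star$ in all rounds, on every stream with $E(x,K)=A$. Let $d$ be the largest size of a finite set of the form $\bigcap_{i\in J}L_i$ with $J\subseteq[p]$, or $0$ if there is none.

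For $J\subseteq[p]$, call a tuple $(A_i)_{i\in J}$ of subsets of $[n]$ \emph{bad of length $n$} if it leaves at most $d$ elements of $[n]$ uncovered, and $r_m(A_i\cap[m])\le2^{-i-1}$ for all $i\in J$ and $p<m\le n$. Restrictions of bad tuples are bad. If some $J$ had bad tuples of unbounded length, K\"onig's lemma would give sets $A_i\subseteq\N$ with cofinite union and $\varphi(A_i)\le2^{-i-1}$. Then $1=\varphi(\N)\le\sum_i2^{-i-1}\le1/2$, which is false. So there is $n^\star\ge p$, depending only on $p$, such that no $J$ has a bad tuple of length at least $n^\star$.

Take a stream with $E(x,K)=A$ and a round $n\ge n^\star$. The set $J=\{i:P_i^{(n)}\le p\}\subseteq[p]$ contains $i^\star$ and is a prefix of the priority order. None of its tests has failed after round $p$. The tuple $(E(x,L_i)\cap[n])_{i\in J}$ is not bad, so more than $d$ examples lie in $\bigcap_{i\in J}L_i$. This intersection is therefore infinite. Hence $K\in\cF_n$ and $w_n\in K$.
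\end{proof}

\subsection{Separation of Finite and Countable Collections}
Under $c$-noise, a failure of generation is always witnessed by finitely many languages \cite[Section~5.2]{MVYZ25}. Other regular models behave differently. Let $\cN_{\rm run}$ consist of the sets $A$ such that, for every $g$, there is $\ell$ for which every interval of length $\ell$ contains $g$ consecutive positions outside $A$.

\begin{proposition}\label{prop:runs}
Under $\cN_{\rm run}$, every finite collection is generable in the limit, but $\cL_0$ is not weakly generable.
\end{proposition}
\begin{proof}
\textbf{Finite collections.}
We adapt a selection argument known for dense open sets (see \cite{BJ95}). Suppose there are $k$ languages. Let $\cS\supseteq\cN_{\rm run}$ consist of the sets $A$ admitting $1=g_0\le g_1\le\dots\le g_k$ such that, for each $j\in[k]$, every interval of length $g_j$ contains $g_{j-1}$ consecutive positions outside $A$. This family is $F_\sigma$. Apply Fact~\ref{fact:limsup} to the indicator of its complement, and fail when $r_n>1/2$. This gives tests under which $i$ is persistent exactly when $E(x,L_i)\in\cS$.

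Take $s\le k$ members of $\cS$. In step $j=1,\dots,s$, remove a remaining member with the least $g_j$, and call this value $\gamma_j$. Put $\gamma_0=1$. The member removed in step $j$ has $g_{j-1}\ge\gamma_{j-1}$. So every interval of length $\gamma_j$ contains an interval of length $\gamma_{j-1}$ that avoids it. By nesting, every interval of length $\gamma_s$ has a position outside all $s$ members. Thus the persistent languages have an infinite intersection, and Lemma~\ref{lem:priority} applies.

\textbf{The collection $\cL_0$.}
Each pair $\ell\ge g$ defines a window rule, and violations in a finite prefix can be absorbed by increasing $\ell$. So $\cN_{\rm run}$ is rule-based. By Theorem~\ref{thm:main}, it suffices to show that no rate $\varphi$ vanishes on it. Suppose one does.

We use a diagonal construction. If $G_1\supseteq G_2\supseteq\cdots$ all have rate at least $c$, then some $A$ has $\varphi(A)\ge c$ and $A\setminus G_s$ finite for all $s$. Indeed, having fixed $A\cap[n_{s-1}]$, let $A$ follow $G_s$ up to a time $n_s>n_{s-1}$ with $r_{n_s}(A\cap[n_s])>c-1/s$. Such a time exists because finite changes do not affect $\varphi$.

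Fix $a\in\N$ and consider the progressions $\{t:t\equiv a\bmod2^s\}$. The gaps of a diagonal set for them tend to infinity, so that set is in $\cN_{\rm run}$. Hence their rates tend to zero. Choose one of them, $\Pi_a$, with $\varphi(\Pi_a)\le2^{-a-1}$. The sets $G_g=\N\setminus(\Pi_1\cup\dots\cup\Pi_g)$ decrease and have rate at least $1/2$. Moreover, $G_g$ avoids a periodically repeated run of $g$ positions. A diagonal set for them lies in $\cN_{\rm run}$ and has rate at least $1/2$, a contradiction.
\end{proof}

\subsection{Failure of the Converse without Regularity}

\begin{proposition}\label{prop:irregular}
There is a noise model on which no rate vanishes and under which every countable collection is generable in the limit.
\end{proposition}
\begin{proof}
Let $\Gamma=\{0,+,-\}$. For $u\in\Gamma^n\setminus\{0^n\}$, obtain $\bar u$ by flipping the last nonzero letter. Split $\N$ into consecutive blocks. Identify the positions of block $n$ with the sets $y\subseteq\Gamma^n$ that contain $0^n$ and exactly one word from each pair $\{u,\bar u\}$. For $z\in\Gamma^{\N}$, let $A_z$ contain the positions $y$ of block $n$ with $z_{1:n}\notin y$, for every $n$. Let $\cN$ consist of the sets $A$ such that $A\setminus A_z$ is finite for some $z$ with infinitely many nonzero letters.

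\textbf{No rate vanishes.}
For any word $v$, the sequences $z=v{+}00\cdots$ and $z'=v{-}00\cdots$ have $A_z\cup A_{z'}$ cofinite. So, for any rate $\varphi$, the set $\{z:\varphi(A_z)\ge1/2\}$ is dense. It is $G_\delta$ by Definition~\ref{def:rate}(iii). By Baire's theorem, it contains a sequence with infinitely many nonzero letters.

\textbf{Generation is possible.}
As in \cite[Section~4.2]{MVYZ25}, enlarge $\cL$ by all languages $L\cup F$ with $F$ finite. Presented strings are never output later, so we may add finitely many of them to the target. Thus we may assume that the target $L_i$ has $E(x,L_i)\subseteq A_z$, where $z$ has infinitely many nonzero letters.

Let $O_j(n)$ be the set of $u\in\Gamma^n$ such that, for all $m\le n$, every position $y$ of block $m$ with $u_{1:m}\in y$ carries an example from $L_j$. After block $n$, consider $j=1,\dots,n$ in order. \emph{Accept} $j$ if some position $y$ of block $n$ meets $O_j(n)$, and also meets $O_{j'}(n)$ for every accepted $j'<j$. Test $j$ passes if $j$ was accepted after the last completed block. Finitely many persistent languages share an example in every late block, so their intersection is infinite.

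By Lemma~\ref{lem:priority}, it remains to show that $i$ is accepted for all large $n$. Let $u=z_{1:n}$, which lies in $O_i(n)$. Let $y$ meet $O_j(n)$ for all accepted $j<i$. If $u\notin y$, replace $\bar u$ by $u$ in $y$. This can harm $j$ only if $\bar u\in O_j(n)$ and $u\notin O_j(n)$. For each $j<i$ there are two cases. If $z_{1:m}\in O_j(m)$ for all $m$, then $u\in O_j(n)$. If $z_{1:m}\notin O_j(m)$ for some $m$, then for large $n$ the word $\bar u$ extends $z_{1:m}$, so $\bar u\notin O_j(n)$. Hence no $j<i$ is harmed for large $n$, and $i$ is accepted.
\end{proof}

\section{Generation with Density under General Noise Models}\label{sec:density}

For $K\in\cL$ and $\ast\in\{\low,\up\}$, define
\[
\rho_\ast(K)=\inf\{\mu_\ast(\Cl(\cF),K):\cF\subseteq\cL\text{ is finite},\ K\in\cF,\ |\Cl(\cF)|=\infty\}.
\]

\begin{theorem}[Characterization of Element-Based Density]\label{thm:density}
Let $\cL$ be generable in the limit under a noise model $\cN$.
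\begin{enumerate}[(a)]
\item Some generator generates $\cL$ in the limit and has $\mu_\low(W,K)\ge\rho_\low(K)/2$ and $\mu_\up(W,K)\ge\rho_\up(K)/2$, for every $K\in\cL$ and every stream valid for $K$.
\item For every generator that generates $\cL$ in the limit, every $K\in\cL$, and $\ast\in\{\low,\up\}$, the infimum of $\mu_\ast(W,K)$ over streams valid for $K$ is at most $\rho_\ast(K)/2$. For $o(1)$-noise and $c$-noise, this also holds when omissions are forbidden.
\end{enumerate}
\end{theorem}

\begin{corollary}
Under $o(1)$-noise, with or without omissions, $\cL$ is generable with element-based lower (respectively upper) density $\rho$ if and only if every finite $\cF\subseteq\cL$ with infinite intersection satisfies $\mu_\low(\Cl(\cF),L)\ge2\rho$ (respectively $\mu_\up(\Cl(\cF),L)\ge2\rho$) for all $L\in\cF$. Under $c$-noise and arbitrary omissions, the same criterion applies to every generable collection.
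\end{corollary}

For lower density, the ``if'' direction of the corollary follows from \cite[Section~6]{MVYZ25}, and we reuse their idea of delaying the use of a new intersection. The adversary in (b) is the usual one behind the bound $1/2$ \cite{KW25}, run inside an intersection.

\begin{proof}[Proof of Theorem~\ref{thm:density}]
\textbf{Part (a).}
Take a selector $(\cF_n)$ from Lemma~\ref{lem:selector}. We work in phases $[t_j,t_{j+1})$, with $t_1=1$, $\cH_1=\cF_1$, and $\cH_{j+1}=\cF_{t_j}$. In phase $j$, output the least unused element of $C_j=\Cl(\cH_j)$. For $L\in\cH_j$, let $b_j(n,L)$ be $2n$ divided by the rank in $L$ of the $2n$-th element of $C_j$. At time $t_j$, use Fact~\ref{fact:ranks}(a) to choose $t_{j+1}$ so large that
\begin{enumerate}[(i)]
\item each $L\in\cH_{j+1}$ has $b_{j+1}(n,L)\ge\mu_\low(C_{j+1},L)-1/j$ for all $n\ge t_{j+1}$;
\item each $L\in\cH_j$ has $b_j(n,L)\ge\mu_\up(C_j,L)-1/j$ for some $n\in[jt_j,t_{j+1})$.
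\end{enumerate}
On a stream valid for $K$, we have $K\in\cH_j$ for all large $j$. So the outputs eventually lie in $K$. At most $2n-1$ elements are used in round $n$, so in phase $j$ the output $w_n$ is among the first $2n$ elements of $C_j$. By (i), $\liminf_nn/\sigma(w_n,K)\ge\rho_\low(K)/2$, and Fact~\ref{fact:ranks}(b) gives the lower density.

For upper density, take $n$ as in (ii) for $L=K$. The outputs $w_{t_j},\dots,w_n$ lie in the initial segment of $K$ that ends at the $2n$-th element of $C_j$. They fill at least a $(1-1/j)\,b_j(n,K)/2$ fraction of it. Let $j\to\infty$.

\medskip\noindent\textbf{Part (b).}
Fix a finite $\cF\ni K$ with $C=\Cl(\cF)$ infinite. Let the adversary present $x_n=\min\big(C\setminus(S_{n-1}\cup W_{n-1})\big)$. The stream is valid for every member of $\cF$, so $W\setminus C$ is finite. No $x_n$ belongs to $W$. If $w_n$ is among the first $m$ elements of $C$, then so is $x_n$. Hence $W$ contains at most $m/2$ of these elements, and $\mu_\ast(W,K)\le\mu_\ast(C,K)/2$.

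To avoid omissions, present the least element of $U\setminus S_{n-1}$ instead whenever $n$ is a power of two. The stream now lists $U$ and has $o(1)$-noise for every member of $\cF$. The first $m$ elements of $C$ are all used within $O(m)$ rounds. So the exceptional rounds add only $O(\log m)$ to the bound $m/2$.
\end{proof}

\section{Generation with Density against Bounded Adversaries}\label{sec:bounded}

For real $M\ge1$, a stream is \emph{$M$-bounded} for $K$ if $\sigma(x_n,K)\le Mn$ for all large $n$ \cite[Section~7]{MVYZ25}. Equivalently, $\max_{t\le n}\sigma(x_t,K)\le Mn$ for all large $n$. Throughout this section, $\kappa=\min\{M,2\}$.

\begin{theorem}\label{thm:bounded}
\begin{enumerate}[(a)]
\item For every rational $\eps\in(0,1)$, there is an algorithm, using only queries ``is $u\in L_i$?'', with the following guarantee. For every countable $\cL$, every $K\in\cL$, every $M\ge1$, and every stream that is $M$-bounded and has $o(1)$-noise for $K$, the outputs eventually lie in $K$, and
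\[
\mu_\low(W,K)\ge\frac{1-\eps}{\kappa M},\qquad\mu_\up(W,K)\ge\frac{1-\eps}{M}.
\]
\item For every $M>1$, there is a collection of two languages on which every generator that succeeds on such streams can be held to $\mu_\low(W,K)\le1/(\kappa M)$. There is another on which it can be held to $\mu_\up(W,K)\le1/M$. Both statements hold even when omissions are forbidden.
\end{enumerate}
\end{theorem}

The bound on upper density in (b) is due to \cite[Section~7.3]{MVYZ25}; we restate it to show that both guarantees in (a) are tight.

\subsection{Generation with Optimal Element-Based Density}

\paragraph{Algorithm.}
List all pairs consisting of a language of $\cL$ and a rational number at least $1$ as $(H_1,M_1),(H_2,M_2),\dots$. Test $j$ passes in round $m$ if
\[
|S_m\setminus H_j|\le\eps2^{-j}m\qquad\text{and}\qquad\max_{t\le m}\sigma(x_t,H_j)\le M_jm.
\]
Order the pairs by priority as in Section~\ref{sec:priority}. For finite $J$, put $C_J=\bigcap_{j\in J}H_j$, with $C_\emptyset=\N$. Call a nonempty $J$ \emph{dense at $m$} if at least $(1-\eps)m$ elements $u\in C_J$ satisfy $\sigma(u,H_j)\le M_jm$ for all $j\in J$. Let $T_k=k!$ and $I_0=\emptyset$.
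\begin{enumerate}
\item In round $T_{2k}$, $k\ge1$, let $I_k$ be the longest prefix of the priority order that is dense at every $m\in[T_{2k},T_{2k+4}]$. If there is none, let $I_k=\emptyset$.
\item The \emph{active set} is $C_{I_{k-1}\cap I_k}$ in rounds $[T_{2k},T_{2k+1})$, and $C_{I_k}$ in rounds $[T_{2k+1},T_{2k+2})$.
\item Output the least unused element of the active set.
\end{enumerate}
In the finitely many initial rounds before $T_{2k_0}$, where $k_0=\lceil2/(1-\eps)\rceil$, we output the least unused natural number instead. Density at $m$ can be decided with finitely many membership queries, because languages are infinite. The search in step 3 terminates: for $k\ge k_0$ the active set contains $C_{I_k}$, which has at least $(1-\eps)T_{2k+4}>2T_{2k+2}$ elements.

\paragraph{Analysis.}
Step 2 ensures that the active set contains $C_{I_k}$ throughout the rounds $[T_{2k},T_{2k+3})$. These ranges overlap. So each late round $n$ can be analyzed with one set that has been available since round $o(n)$.

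\begin{proof}[Proof of Theorem~\ref{thm:bounded}(a)]
Fix a rational $M'\ge M$. The pair $(K,M')$ is persistent. By Lemma~\ref{lem:priority}, its index belongs to a finite set $J$ of persistent indices that is eventually a prefix. For large $m$, all tests in $J$ pass in round $m$. Then at least $(1-\eps)m$ of the examples $x_1,\dots,x_m$ lie in $C_J$, and they show that $J$ is dense at $m$. Hence $J\subseteq I_k$ for all large $k$, and the outputs eventually lie in $K$.

Fix a large $k$, and write $T=T_{2k}$ and $C=C_{I_k}\subseteq K$. Density of $I_k$ at $m=\lceil h/(1-\eps)\rceil$ shows that
\begin{equation}\label{eq:rank}
\text{for }T\le h\le3T_{2k+3},\text{ the $h$-th element of $C$ has rank at most }M'\Big\lceil\frac h{1-\eps}\Big\rceil\text{ in }K.
\end{equation}
Call a round $t\in(T,T_{2k+3})$ a \emph{steal} if $x_t\in C\setminus W_{t-1}$. In that case, $x_t$ was an unused element of the active set in rounds $T,\dots,t-1$. The outputs of these rounds are therefore smaller than $x_t$. By boundedness,
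\begin{equation}\label{eq:steal}
\text{if $t$ is a steal, then $w_T,\dots,w_{t-1}$ and all of $S_t\cap K$ have rank at most $Mt$ in $K$.}
\end{equation}

\noindent\textbf{Lower density.}
Let $n\in[T_{2k+1},T_{2k+3})$, so that $T\le n/(2k+1)$. We claim that
\[
|C\cap(S_n\cup W_{n-1})|\le\kappa n+T.
\]
The left side is below $2n$, so it suffices to prove the bound $Mn+T$. If there is no steal up to round $n$, then $C\cap S_n\subseteq S_T\cup W_{n-1}$, and the count is at most $n+T$. Otherwise, let $t\le n$ be the last steal. By \eqref{eq:steal}, at most $Mt$ elements of $C$ lie in $S_t\cup\{w_T,\dots,w_{t-1}\}$. There are at most $T+n-t$ other outputs in $W_{n-1}$, and the examples from $C$ in rounds $t+1,\dots,n$ repeat outputs. The count is thus at most $Mt+T+n-t\le Mn+T$.

It follows that $w_n$ is at most the $h$-th element of $C$, for $h=\lfloor\kappa n\rfloor+T+1\le3n$. By \eqref{eq:rank}, $\sigma(w_n,K)\le(\kappa M'/(1-\eps)+o(1))\,n$. Apply Fact~\ref{fact:ranks}(b) and let $M'\downarrow M$.

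\medskip\noindent\textbf{Upper density.}
Let $n=T_{2k+1}=(2k+1)T$ and $T'=\lceil\sqrt k\,\rceil T$. Suppose some $t\in(T',n]$ is a steal. By \eqref{eq:steal}, $W$ contains at least $t-T\ge(1-k^{-1/2})t$ of the first $\lfloor Mt\rfloor$ elements of $K$. Otherwise, fewer than $n+T'$ elements of $C$ are used in round $n$. Then $w_T,\dots,w_n$ are all at most the $(n+T')$-th element of $C$. By \eqref{eq:rank}, $W$ contains at least $n-T$ of the first $\lfloor M'\lceil(n+T')/(1-\eps)\rceil\rfloor$ elements of $K$. In both cases the fraction is at least $(1-\eps)/M'-o(1)$ as $k\to\infty$. Let $M'\downarrow M$.
\end{proof}

\subsection{Lower Bound for Element-Based Density}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}(b)]
Let $a_j=(j+1)!$. Define $L=\{\ell_1<\ell_2<\cdots\}$ by $\ell_1=1$ and
\[
\ell_i=\begin{cases}\lfloor Mi\rfloor&\text{if }i=a_j+1\text{ for some }j\ge1,\\ \ell_{i-1}+1&\text{otherwise.}\end{cases}
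\]
By induction, the sequence is increasing and $\ell_i\le Mi$. The collection is $\{L,\N\}$. In round $n$, the adversary uses the first applicable option:
\begin{enumerate}
\item If $n$ is a power of two, present $\min(\N\setminus S_{n-1})$.
\item If $u_n=\min\big(L\setminus(S_{n-1}\cup W_{n-1})\big)$ is at most $Mn$, present $u_n$.
\item Present $\min(L\setminus S_{n-1})$, which is at most $\ell_n$.
\end{enumerate}
Always $x_n\le Mn$, so the stream is $M$-bounded for both languages. It lists $\N$ and has $o(1)$-noise for $L$. Hence $W\setminus L$ is finite.

Fix $a=a_j$ with $j$ large. Put $\Lambda=\{\ell_1,\dots,\ell_a\}$, $n_0=\lfloor a/\kappa\rfloor$, and $d=M(a_{j-1}+1)=o(a)$. Note that $\ell_i\le i+d$ for $i\le a$. We claim that
\begin{equation}\label{eq:share}
|W\cap\Lambda|\le a/\kappa+o(a).
\end{equation}
If $\Lambda\subseteq S_{n_0}\cup W_{n_0}$, then $W\cap\Lambda\subseteq W_{n_0}$ and the claim holds. Otherwise, $u_n\in\Lambda$ for all $n\le n_0$. Call an element \emph{lost} if it is presented without having been output. Lost elements never enter $W$.

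Let $t\le n_0$ be the last round that uses option 3, or $t=0$ if there is none. If $t>0$, then $u_t=\ell_i>Mt$ for some $i\le a$, so $i>Mt-d$. The elements $\ell_1,\dots,\ell_{i-1}$ lie in $S_{t-1}\cup W_{t-1}$, and at most $t-1$ of them lie in $W_{t-1}$. So at least $(M-1)t-d$ elements of $\Lambda$ are lost before round $t$. This bound is trivial for $t=0$. Every round in $(t,n_0]$ that is not a power of two loses one more. The number of lost elements of $\Lambda$ is therefore at least
\[
(M-1)t+(n_0-t)-d-O(\log a)\ge(\kappa-1)n_0-o(a),
\]
because $\kappa-1=\min\{M-1,1\}$. Subtracting from $a$ proves \eqref{eq:share}.

Let $N=\ell_{a+1}-1\ge Ma-1$. Then $L\cap[N]=\Lambda$, so $|W\cap[N]|/N\le1/(\kappa M)+o(1)$. For the target $K=\N$, this gives $\mu_\low(W,K)\le1/(\kappa M)$.

For upper density, run the same adversary with $L=\{\lfloor Mi\rfloor:i\ge1\}$. Again $W\setminus L$ is finite, so $\mu_\up(W,\N)\le1/M$.
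\end{proof}

\subsection{Membership Queries without Boundedness}
Boundedness is needed for membership queries to suffice, even if no density is required. The proof adapts an argument of Charikar and Pabbaraju \cite{CP25} for non-uniform generation.

\begin{proposition}
No deterministic algorithm that makes finitely many membership queries per round generates every two-language collection in the limit under $o(1)$-noise, even when omissions are forbidden.
\end{proposition}
\begin{proof}
We build $L_1,L_2\subseteq\N$ while running the algorithm. If $n$ is a power of two, present $\min(\N\setminus S_{n-1})$. In every other round, present an unassigned number and put it in both languages. All other unassigned numbers, when first queried, output, or presented, go alternately into $L_1\setminus L_2$ and $L_2\setminus L_1$.

Suppose some round never ends. Assign the numbers that remain unassigned alternately as well. Both languages are then infinite, and the history extends to a stream that lists $L_1$ with finite noise. The algorithm fails on that stream. Otherwise, the stream lists $\N$ and has $o(1)$-noise for both languages. Each element of $L_1\cap L_2$ is presented as soon as it is assigned, so none is ever output. Hence one of the two languages misses infinitely many outputs.
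\end{proof}

\begin{thebibliography}{CLSWZ26}
\small
\bibitem[BB75]{BB75} L. Blum and M. Blum. Toward a mathematical theory of inductive inference. \emph{Information and Control} 28, 1975.
\bibitem[BJ95]{BJ95} T. Bartoszy\'nski and H. Judah. \emph{Set Theory: On the Structure of the Real Line}. A K Peters, 1995.
\bibitem[BPZ26]{BPZ26} Y. Bai, D. Panigrahi, and I. Zhang. Language generation in the limit: Noise, loss, and feedback. \emph{SODA}, 2026.
\bibitem[CLSWZ26]{CLSWZ26} Z. Cai, S. Li, Y. Shen, K. Wang, and P. Zhang. Dense language generation made simple: Deterministic, randomized, and multi-order algorithms. arXiv:2608.01320, 2026.
\bibitem[CP25]{CP25} M. Charikar and C. Pabbaraju. Exploring facets of language generation in the limit. \emph{COLT}, 2025.
\bibitem[DS09]{DS09} G. Debs and J. Saint Raymond. Filter descriptive classes of Borel functions. \emph{Fundamenta Mathematicae} 204, 2009.
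\bibitem[EFK+22]{EFK22} M. Elekes, J. Flesch, V. Kiss, D. Nagy, M. Po\'or, and A. Predtetchinski. Games characterizing limsup functions and Baire class 1 functions. \emph{Journal of Symbolic Logic} 87, 2022.
\bibitem[GMDT26]{GMDT26} A. Ganju, T. McVoy, S. Dughmi, and S.-H. Teng. A theory of time-sensitive language generation: Sparse hallucination beats mode collapse. arXiv:2605.11302, 2026.
\bibitem[Gol67]{Gol67} E. M. Gold. Language identification in the limit. \emph{Information and Control} 10, 1967.
\bibitem[Jai94]{Jai94} S. Jain. Program synthesis in the presence of infinite number of inaccuracies. \emph{ALT}, 1994.
\bibitem[KM24]{KM24} J. Kleinberg and S. Mullainathan. Language generation in the limit. \emph{NeurIPS}, 2024.
\bibitem[KW25]{KW25} J. Kleinberg and F. Wei. Density measures for language generation. \emph{FOCS}, 2025.
\bibitem[KW26]{KW26} J. Kleinberg and F. Wei. Language generation and identification from partial enumeration: Tight density bounds and topological characterizations. 2026.
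\bibitem[LR09]{LR09} M. Laczkovich and I. Rec{\l}aw. Ideal limits of sequences of continuous functions. \emph{Fundamenta Mathematicae} 203, 2009.
\bibitem[LRT25]{LRT25} J. Li, V. Raman, and A. Tewari. Generation through the lens of learning theory. \emph{COLT}, 2025.
\bibitem[LZ26]{LZ26} A. Li and I. Zhang. Characterizing the effect of noise in language generation in the limit. arXiv:2601.21237, 2026.
\bibitem[Maz91]{Maz91} K. Mazur. $F_\sigma$-ideals and $\omega_1\omega_1^*$-gaps in the Boolean algebras $P(\omega)/I$. \emph{Fundamenta Mathematicae} 138, 1991.
\bibitem[MVYZ25]{MVYZ25} A. Mehrotra, G. Velegkas, X. Yu, and F. Zhou. Language generation with infinite contamination. arXiv:2511.07417, 2025.
\bibitem[MVYZ26]{MVYZ26} A. Mehrotra, G. Velegkas, X. Yu, and F. Zhou. Differentially private language generation and identification in the limit. \emph{COLT}, 2026. arXiv:2604.08504.
\bibitem[PWZ26a]{PWZ26a} D. Panigrahi, F. Wei, and I. Zhang. Hallucination rates in language generation. arXiv:2607.23361, 2026.
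\bibitem[PWZ26b]{PWZ26b} D. Panigrahi, F. Wei, and I. Zhang. Language generation beyond adversarial examples. arXiv:2612.00881, 2026.
\bibitem[RR25]{RR25} A. Raman and V. Raman. Generation from noisy examples. \emph{ICML}, 2025.
\bibitem[Sol99]{Sol99} S. Solecki. Analytic ideals and their applications. \emph{Annals of Pure and Applied Logic} 99, 1999.
\end{thebibliography}

\end{document}
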